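# The Price of Derivatives in Continuous-Time Data-Driven Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time versions of the Fundamental Lemma often use derivatives of the data, which cannot be measured accurately. We determine how much accuracy is unavoidably lost. We treat linear parameter-varying (LPV) and nonlinear model classes given by explicit, proper, real-analytic input–output equations, near a trajectory that satisfies a Gramian rank condition. Each class has an integer index $\kappa$, computed from Lie brackets. If input and scheduling have Hölder smoothness $\beta>\kappa/2$ and all signals are measured with error $\epsilon$, the best worst-case prediction error has order $\epsilon^{\min(1,\,2-\kappa/\beta)}$. If $\kappa\ge1$ and $\beta\le\kappa/2$, it does not tend to zero. For one output and a nondegenerate record, the same law holds for the parameters. We also prove two structural results for LPV equations of this type. The behavior is closed in $L^2\times L^\infty$, among smooth signals, exactly when it has a realization with static scheduling dependence. A linearly parametrized class that contains all time-invariant models of its order has index zero exactly when it has Leibniz structure.

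## I. Introduction

The Fundamental Lemma [1] describes a linear time-invariant (LTI) behavior by one informative trajectory. Its continuous-time version in [2] uses a Gramian of the trajectory and its derivatives. Schmitz and Verhoek [3] extended that version to LPV systems with *Leibniz-affine* scheduling dependence, as a step towards nonlinear systems. They also showed that these behaviors are closed in $L^2\times L^\infty$. Two of the difficulties they leave open are the passage to broader model classes and the noise sensitivity of the derivatives in the Gramian.

For LTI systems, derivatives can be filtered or avoided [4], [5]. Weak-form methods do the same for nonlinear equations whose derivatives can all be moved onto a test function [6]. For general analytic dictionaries, identifiability from one exact record is studied in [7]. These works do not determine the accuracy that the best possible method can reach when the derivatives cannot be moved.

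Two older lines of work bear on this question. Freedman and Willems [8] and Delaleau and Respondek [9] showed that input derivatives can be removed from a state equation precisely when certain vector fields commute; see [10] for the LPV case. For equations driven affinely by one derivative of the input, commutativity gives continuity in the uniform norm [11], noncommutativity turns fast oscillations into drift [12], and Hölder exponents above $1/2$ restore continuity [13]. A related change of rates occurs when estimating integrals of squared derivatives [14].

Our contributions are three-fold. All concern explicit, proper, real-analytic input–output equations.

1. We find the optimal error exponent for data-driven prediction under bounded noise, near any informative trajectory, for every order and every smoothness. For one output and a nondegenerate record, we prove that the same exponent is optimal for identification.
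2. We prove a converse to the closedness result of [3]: an LPV behavior is closed if and only if it has a realization with static scheduling dependence.
3. We show that the Leibniz structure is forced. No other linearly parametrized LPV class containing the LTI models of its order tolerates noise without smoothness bounds on the signals.

The coordinate change we use is that of [9]. To our knowledge, the three results are new.

Section II states the problem and Section III defines the index. Section IV presents the results, and Section V concludes. All proofs are in the appendices.

*Notation.* We write $v^{[k]}=(v,v^{(1)},\dots,v^{(k)})$ and $a_+=\max(a,0)$. Unit vectors are $\mathbf e_i$, and a variable used as a subscript denotes a partial derivative. The norms $\|\cdot\|_0$ and $\|\cdot\|_{\mathcal I}$ are supremum norms on the whole time axis and on $\mathcal I$. For $\beta>0$, $\|\cdot\|_\beta$ is the Hölder norm of $C^{k,\beta-k}$ with $k=\lceil\beta\rceil-1$. Positive constants $c,C$ may change from line to line and do not depend on $\epsilon$ or $\omega$. We write $a\asymp b$ if $cb\le a\le Cb$.

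## II. Problem description

We consider model classes
$$
y^{(n)}=\phi\big(y^{[n-1]},v^{[n]},\theta\big),\qquad n\ge1. \tag{1}
$$
The output is $y\in\mathbb R^{n_y}$. The free signal $v$ takes values in an open convex set $\mathbb V\subseteq\mathbb R^m$. The parameter $\theta$ lies in a connected open set $\Theta\subseteq\mathbb R^{n_\theta}$, and $n_\theta=0$ describes a single system. Throughout, $\phi$ is real analytic on $\mathbb R^{nn_y}\times\mathbb V\times\mathbb R^{nm}\times\Theta$. The behavior $\mathfrak B_\theta$ is the set of smooth solutions $(v,y)$ on $[0,T]$. With $x=(y^{[n-1]},\theta)$, we write (1) as $\dot x=f(x,v^{[n]})$.

The class is *LPV* if $v=(u,p)$, $\mathbb V=\mathbb R^{n_u}\times\mathbb P$, and $\phi$ is linear in $w=(u,y)$ and its derivatives. The dependence on $p^{[n]}$ may be any analytic one. This includes the systems of [3] under their Assumption 1.

Fix $0<T_0<T_1<T$. Data are recorded on $\mathcal I=[T_0,T_1]$, and the output is to be predicted on $\mathcal J=[T_1,T]$. We work near a reference trajectory $(v_*,y_*)\in\mathfrak B_{\theta_*}$ with state $x_*$.

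**Assumption 1.** Along the reference, the Gramian $\Gamma=\int_{\mathcal I}\phi_\theta^\top\phi_\theta\,dt$ is nonsingular. (For $n_\theta=0$ there is no condition.)

For a Leibniz-affine system of order $nn_y$, with its coefficients as parameters, this follows from the rank condition of [3] with $L=n+1$.

Given $\beta\ge0$ and $R>0$, a triple $(\theta,v,y)$ with $(v,y)\in\mathfrak B_\theta$ is *admissible* if
$$
\|v-v_*\|_\beta\le R,\qquad |x(0)-x_*(0)|\le R,\qquad v=v_*\ \text{near }t=0 .
$$
The last condition only fixes the meaning of the initial state, before the recording starts. Derivatives of $v$ beyond order $\beta$ may be arbitrarily large. Taking suprema over pairs of admissible triples, define
$$
\begin{aligned}
\Delta(\epsilon)&=\sup\big\{|\theta-\tilde\theta| : \|(v,y)-(\tilde v,\tilde y)\|_{\mathcal I}\le\epsilon\big\},\\
\Pi(\epsilon)&=\sup\big\{\|y-\tilde y\|_{\mathcal J} : \|(v,y)-(\tilde v,\tilde y)\|_{\mathcal I}\le\epsilon,\ \|v-\tilde v\|_{\mathcal J}\le\epsilon\big\}.
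\end{aligned}
$$

These are the optimal errors of identification and prediction, up to a factor two. Indeed, suppose the signals are measured with error at most $\epsilon/2$. Any admissible triple consistent with the data has errors at most $\Delta(\epsilon)$ and $\Pi(\epsilon)$. No method can guarantee less than half of these values, because the data may be the midpoint of two records. Our problem is to determine $\Delta$ and $\Pi$ as $\epsilon\to0$.

## III. The index of a model class

### A. Definition

On functions of $t$, $x$ and finitely many derivatives of $v$, the total derivative is
$$
\mathsf D=\partial_t+f\cdot\partial_x+\sum_{k\ge0}v^{(k+1)}\cdot\partial_{v^{(k)}} .
$$
Put $G_k=0$ for $k\ge n$, and define
$$
G_{k-1}=f_{v^{(k)}}+f_xG_k-\mathsf DG_k,\qquad k=n,\dots,0. \tag{2}
$$
For $k\ge0$, let $X_k^i=\partial/\partial v_i^{(k)}+(G_k\mathbf e_i)\cdot\partial_x$. For $\mathbf c\in\mathbb R^m$, let $X_k^{\mathbf c}=\sum_i\mathbf c_iX_k^i$. The recursion says that
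$$
[X_k^i,\mathsf D]=X_{k-1}^i,\qquad k\ge1. \tag{3}
$$

**Definition 1.** The *index* $\kappa$ is the least nonnegative integer such that $[X_k^i,X_l^j]\equiv0$ for all $i,j$ and all $k,l\ge0$ with $k+l\ge\kappa$. We set $s=\lceil\kappa/2\rceil$ and $\sigma=\lfloor\kappa/2\rfloor$.

The index depends only on $\phi$, not on the reference.

### B. Reduced representations

Part (ii) of the next lemma is the reduction of [9], carried out along a trajectory.

**Lemma 1.**

(i) *We have $\kappa\le2n$. If $\kappa$ is odd, then $[X_\sigma^i,X_\sigma^j]\not\equiv0$ for some $i,j$. If $\kappa\ge2$ is even, then $[X_s^{\mathbf c},X_{s-1}^{\mathbf c}]\not\equiv0$ for some $\mathbf c$.*

(ii) *Near the reference there is a change of state $\xi=\xi(t,x,v^{[n-1]})$, with $\xi=x$ whenever $v^{[n-1]}=v_*^{[n-1]}(t)$, that turns (1) into*
$$
\dot\xi=F\big(t,\xi,v^{[s]}\big),\qquad y=H\big(t,\xi,v^{[(s-1)_+]}\big). \tag{4}
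$$
*It leaves $\theta$ unchanged. If $\kappa$ is odd, $F$ is affine in $v^{(s)}$, and we extend it to all values of $v^{(s)}$.*

(iii) *There is a neighborhood $\mathcal U$ of the curve $(t,x_*,v_*^{[\sigma]})$ such that every smooth solution of (4) with $(t,\xi,v^{[\sigma]})\in\mathcal U$ satisfies (1), however large the higher derivatives of $v$ are.*

### C. Nondegenerate records

Let $\kappa\ge1$, and fix $i,j$ or $\mathbf c$ as in Lemma 1(i). Define vector fields $E_1,E_2,\dots$ as follows.

- For odd $\kappa$, let $E_1=[X_\sigma^i,X_\sigma^j]$ and $E_k=0$ for $k\ge2$.
- For even $\kappa$, let $E_k=(\operatorname{ad}X_s^{\mathbf c})^{2k-1}X_{s-1}^{\mathbf c}$.

These fields are analytic and have components only along $y^{[n-1]}$.

Now let $n_y=1$. Let $r$ be the least integer with $E_1y^{(r)}\not\equiv0$. Let $(r',k')$ be the lexicographically least pair with $E_{k'}y^{(r')}\not\equiv0$. We call the reference *nondegenerate* if
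$$
\mathfrak d=(E_1y^{(r)})\,(E_{k'}y^{(r')})
$$
has no zero along it on $\mathcal I$. Since $\mathfrak d$ is analytic and not identically zero, every sufficiently short record through a generic point is nondegenerate.

**Example 1.** A standard class in continuous-time LPV identification [15] is
$$
y^{(n)}+\sum_{i<n}a_i(p)y^{(i)}=\sum_{j\le n_b}b_j(p)u^{(j)},\qquad 1\le n_b\le n. \tag{5}
$$
Take scalar signals and affine $a_i,b_j$, whose coefficients form $\theta$. Then $X_k^p=\partial/\partial p^{(k)}$. The $u$-column of $G_l$ vanishes for $l\ge n_b$, and otherwise depends only on $\theta$ and $p^{[n_b-1-l]}$. Moreover,
$$
[X_0^p,X_{n_b-1}^u]=\frac{db_{n_b}}{dp}\,\frac{\partial}{\partial y^{(n-1)}} .
$$
Hence $\kappa=n_b$. Every reference whose coefficient $b_{n_b}$ is not constant is nondegenerate. ◀

## IV. Optimal accuracy and its consequences

### A. The noise law

Define the exponent
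$$
\gamma=\begin{cases}1,&\beta\ge\kappa,\\ 2-\kappa/\beta,&\kappa/2<\beta<\kappa,\\ 0,&\beta\le\kappa/2\text{ and }\kappa\ge1.\end{cases}
$$

**Theorem 2.** *Consider a class (1) under Assumption 1. Let $\beta\ge0$, and let $R>0$ be sufficiently small. The following hold for all small $\epsilon>0$.*

(i) *If $\gamma>0$, then $\Pi(\epsilon)\asymp\epsilon^\gamma$ and $\Delta(\epsilon)\le C\epsilon^\gamma$.*

(ii) *If $\gamma=0$, then $\Pi(\epsilon)\ge c$.*

(iii) *Suppose that $n_y=1$, that $n_\theta\ge1$ and, if $\kappa\ge1$, that the reference is nondegenerate. Then $\Delta(\epsilon)\ge c\,\epsilon^\gamma$, also when $\gamma=0$.*

The exponent has a simple origin. An oscillation of amplitude $\epsilon$ and frequency $\omega=\epsilon^{-1/\beta}$ respects the smoothness bound and is hidden by the noise. Yet it produces a drift of size $\epsilon^2\omega^\kappa$. The upper bound shows that nothing worse can happen.

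For (iii), we modulate the oscillation so that its drift imitates a change of $\theta$ over the whole record. Using modulated oscillations to produce a prescribed quadratic effect goes back to Nash [16].

**Remark 1.** Pointwise estimates of $u^{(n_b)}$ in (5) require $\beta>n_b$ and have error of order $\epsilon^{1-n_b/\beta}$. Theorem 2 shows that the model can be learned already for $\beta>n_b/2$, and with error of order $\epsilon$ for $\beta\ge n_b$. If $b_{n_b}$ is not constant and $\beta\le n_b/2$, no method is consistent in the worst case, although the rank condition holds.

### B. Closed LPV behaviors

**Corollary 3.** *Let (1) be a single LPV system with behavior $\mathfrak B$. The following are equivalent.*

(i) *The index is zero.*

(ii) *$\mathfrak B$ is the set of smooth manifest trajectories of a representation*
$$
\dot\xi=A(p)\xi+B(p)u,\qquad y=C(p)\xi+D(p)u
$$
*of some finite dimension, with coefficients smooth on $\mathbb P$.*

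(iii) *$\mathfrak B$ is closed, in the $L^2\times L^\infty$ norm, within the set of smooth pairs $(w,p)$ with $p$ taking values in $\mathbb P$.*

*In this case the dimension in (ii) can be taken to be $nn_y$.*

Thus a closed notion of weak solution as in [3], whose smooth elements are the classical solutions, cannot exist for an equation without a static realization.

### C. The Leibniz structure is forced

A Gramian representation lifts the data by a fixed dictionary and finds the linear relations among the lifted signals. The corresponding classes (1) are
$$
y^{(n)}=\theta\,\Lambda\big(y^{[n-1]},u^{[n]},p^{[n]}\big), \tag{6}
$$
where $\Lambda$ is an analytic vector function and the matrix $\theta$ is free. Here $\mathbb V=\mathbb R^{n_u}\times\mathbb P$ with $n_u\ge1$, and $p$ may be absent.

**Theorem 4.** *Suppose that $\Lambda$ contains the entries of $y^{[n-1]}$ and $u^{[n]}$. Suppose also that the class is LPV or that $n_u\ge2$. Then $\kappa=0$ if and only if every entry of $\Lambda$ has the form*
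$$
\sum_{i=0}^n\frac{d^i}{dt^i}\psi_i(y,u,p),\qquad \psi_n\text{ independent of }y. \tag{7}
$$
*In the LPV case, one can take $\psi_i=Q_i(p)w$.*

For such a class under Assumption 1, Theorem 2 gives a dichotomy. If (7) holds, the errors are $O(\epsilon)$ without any smoothness bound. Otherwise, worst-case prediction is inconsistent for every $\beta\le1/2$. In the LPV case, (7) is Leibniz-affine dependence on the entries of the $Q_i(p)$. Within this setting, the class of [3] can therefore be enlarged only by static changes of the scheduling variables.

**Remark 2.** The alternative "LPV or $n_u\ge2$" is needed. For scalar signals and $n=1$, the dictionary $(y,u,\dot u,y\dot u)$ has index zero, but $y\dot u$ is not of the form (7).

## V. Conclusion and future works

For explicit, proper, analytic input–output models, one integer determines the optimal local accuracy of prediction from noisy data. Its vanishing also characterizes closed LPV behaviors, static realizations and, among the dictionaries of Theorem 4, the Leibniz structure.

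We have not determined the optimal parameter error for several outputs or for degenerate records. Stochastic noise, vanishing leading coefficients, and efficient algorithms that attain the optimal rate also remain open.

## Appendix

### A. Proof of Lemma 1

(i) By (2), $G_l$ depends only on $x$ and $v^{[2n-1-l]}$. Since $X_k^i=\partial/\partial v_i^{(k)}$ for $k\ge n$, we get $\kappa\le2n$. By (3) and the Jacobi identity,
$$
[[X_k^i,X_l^j],\mathsf D]=[X_{k-1}^i,X_l^j]+[X_k^i,X_{l-1}^j],\qquad k,l\ge1 .
$$
The left side vanishes when $k+l=\kappa$. So, for fixed $i,j$, the brackets with $k+l=\kappa-1$ agree up to sign. If $\kappa\ge1$, minimality gives $[X_\sigma^i,X_{s-1}^j]\not\equiv0$ for some $i,j$. For even $\kappa$, the identity with $k=l=s$ shows that this bracket is symmetric in $i,j$. Its quadratic form is therefore nonzero at some $\mathbf c$.

(ii) Downward induction on $k$, using (3), gives
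$$
X_k^i\theta=0,\qquad X_k^iy^{(j)}=0\quad\text{for }j<\min(k,n). \tag{8}
$$
The fields $X_k^i$ with $s\le k<n$ commute with each other and with $\partial/\partial v_j^{(l)}$ for $l\ge n$. They thus live on the space of $(x,v^{[n-1]})$.

From a point of this space, follow for unit time the constant linear combination of these fields that moves $v^{(k)}$ to $v_*^{(k)}(t)$ for all $s\le k<n$. Let $\xi$ be the $x$-component of the endpoint. Near the compact reference curve this defines a change of state, smooth in $t$ and analytic in the other variables.

Commutativity gives $X_k^i\xi=0$ for $k\ge s$. Hence $X_k^i=\partial/\partial v_i^{(k)}$ for $k\ge s$ in the new coordinates. By (3), $F=\mathsf D\xi$ does not depend on $v^{(k)}$ for $k>s$. By (8),
$$
y^{(j)}\text{ is a function of }\big(t,\xi,v^{[\max(j,s-1)]}\big),\qquad j<n. \tag{9}
$$
For $s\ge1$, (3) also gives
$$
X_{s-1}^j\xi=F_{v_j^{(s)}},\qquad [X_s^i,X_{s-1}^j]\xi=F_{v_i^{(s)}v_j^{(s)}}. \tag{10}
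$$
For odd $\kappa$ the last bracket vanishes, so $F$ is affine in $v^{(s)}$.

(iii) The functions $\mathsf D^jH$ are polynomials in the $v^{(k)}$ with $k>\sigma$, whose coefficients are defined on a neighborhood $\mathcal U$. Substituting them for $y^{(j)}$ makes (1) an identity when these $v^{(k)}$ are close to their reference values. Since $\phi$ is analytic, the identity holds for all values. ∎

### B. Proof of Theorem 2: upper bounds

Let $\gamma>0$.

*Step 1: a priori bounds.* Suppose that $\|v-v_*\|_\beta\le R'$ and that $|\xi(t_0)-x_*(t_0)|\le R'$ at some time $t_0$. We claim that, for small $R'$, the solution of (4) stays in $\mathcal U$ on $[0,T]$. Moreover, $\xi$ and the transition matrix $\Phi$ of $F_\xi$ differ from their reference values by at most $CR'$.

For $\beta\ge s$ this is Gronwall's inequality. Otherwise $\kappa$ is odd and $\beta-\sigma\in(1/2,1)$. Then $z=(t,\xi,v^{[\sigma]},\Phi)$ solves an equation $\dot z=\sum_jV_j(z)\dot q_j$ driven by $q=(t,v^{(\sigma)})$.

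We use the following result on Young equations [13], [17, Ch. 10]. For smooth compactly supported $V_j$ and a Hölder exponent $h>1/2$, the map $(z(t_0),q)\mapsto z$ is Lipschitz from bounded subsets of $\mathbb R^{\dim z}\times C^h$ to $C^0$. Cutting off the $V_j$ away from the reference proves the claim.

Write $Y(v,\xi^0)$ for the output of (4) with $\xi(0)=\xi^0$. By Lemma 1(iii) and uniqueness for (1), an admissible triple has $y=Y(v,x(0))$. All inputs below equal $v_*$ near $0$, and Step 1 applies to them with $R'=CR$.

*Step 2: the first variation.* Let $\kappa\ge1$. From now on, $G_k$ denotes the solution of (2) with $F$ and $\xi$ in place of $f$ and $x$. By (3), its columns are $X_k^i\xi$ for $k\ge0$.

Let $\xi',y'$ be the first variations caused by an input variation $d$, and put $\eta=\xi'-\sum_{k\ge0}G_kd^{(k)}$. Then (2) and (8) give
$$
\dot\eta=F_\xi\eta+G_{-1}d,\qquad\eta(0)=0,\qquad y'=H_\xi\eta+(H_v+H_\xi G_0)d .
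$$
No derivative of $d$ appears.

Give $v^{(k)}$ the weight $(k-\sigma)_+$, and give smooth functions on $\mathcal U$ the weight zero. Then $F$ has weight at most one, and $\mathsf D$ raises weights by at most one. Also $G_{s-1}=F_{v^{(s)}}$ has weight zero. By (2), $G_0$ and $G_{-1}$ have weight at most $s$.

Suppose that, for some $\omega\ge1$,
$$
\|v^{(k)}\|_0\le C\omega^{(k-\beta)_+},\qquad k\le\kappa. \tag{11}
$$
Consider a monomial of weight at most $s$ with $J$ factors of order above $\beta$. It is bounded if $J=0$. If $J\ge1$, it is at most $C\omega^{s-J(\beta-\sigma)}\le C\omega^{\kappa-\beta}$. Since $\Phi$ is bounded,
$$
\|y'\|_0\le C\omega^{(\kappa-\beta)_+}\|d\|_0. \tag{12}
$$

*Step 3: dependence on the input.* We show that
$$
\|v-\tilde v\|_0\le\epsilon\quad\Longrightarrow\quad\|Y(v,\xi^0)-Y(\tilde v,\xi^0)\|_0\le C\epsilon^\gamma. \tag{13}
$$
For $\kappa=0$ this is Gronwall's inequality. For $\kappa\ge1$, take $k_0\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Extend $v-v_*$ by zero to negative times, and set
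$$
v_\omega(t)=v_*(t)+\int k_0(\tau)\,(v-v_*)(t-\tau/\omega)\,d\tau .
$$
The usual mollifier estimates give (11) for $v_\omega$, together with $\|v_\omega-v_*\|_\beta\le CR$ and $\|v_\omega-v\|_0\le C\omega^{-\beta}$.

Integrate (12) along the segment from $v_\omega$ to $v_{2\omega}$. The outputs differ by at most $C\omega^{(\kappa-\beta)_+-\beta}=C\omega^{-\beta\gamma}$. Now take $\omega=\epsilon^{-1/\beta}$ and sum over the frequencies $2^j\omega$, $j\ge0$. The mollifications converge to $v$ with all derivatives, so the outputs of $v_\omega$ and $v$ differ by at most $C\epsilon^\gamma$. The same holds for $\tilde v$.

Finally, $\|v_\omega-\tilde v_\omega\|_0\le C\omega^{-\beta}$. Applying (12) along this last segment proves (13).

*Step 4: dependence on the initial state.* Along the reference, the linear map $\partial Y/\partial\xi^0$ remains injective when outputs are restricted to $\mathcal I$. Indeed, if $y'=0$ on $\mathcal I$, the linearization of (1) gives $\phi_\theta\theta'=0$ there. Assumption 1 yields $\theta'=0$, so the whole variation vanishes.

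By Step 1, $\partial Y/\partial\xi^0=H_\xi\Phi(\cdot,0)$ is within $CR$ of its reference value. For small $R$, therefore,
$$
c|\xi^0-\tilde\xi^0|\le\|Y(v,\xi^0)-Y(v,\tilde\xi^0)\|_{\mathcal I}\le\|Y(v,\xi^0)-Y(v,\tilde\xi^0)\|_0\le C|\xi^0-\tilde\xi^0|. \tag{14}
$$

*Step 5: conclusion.* Take two triples as in the definition of $\Pi$. Seeley's extension operator [18] preserves smoothness and is bounded in the supremum norm and in each Hölder norm. Use it, with a cutoff near $0$, to redefine $\tilde v-v$ on $[0,T_0]$. Then $\|\tilde v-v\|_0\le C\epsilon$ and $\|\tilde v-v\|_\beta\le CR$.

Continue $\tilde\xi$ backwards from $T_0$ by Step 1. Nothing changes after $T_0$. Now (13) and the first inequality in (14) give $|\xi^0-\tilde\xi^0|\le C\epsilon^\gamma$. The last inequality in (14) and (13) then give $\Pi(\epsilon)\le C\epsilon^\gamma$.

The same argument on $[0,T_1]$ bounds $\Delta$, because $\theta$ is a component of $\xi^0$. ∎

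### C. Response to oscillating inputs

Let $\kappa\ge1$. Fix a base trajectory $(v_\circ,y_\circ)$ that is admissible with radius $R/2$ and close enough to the reference for Lemma 1(ii) to apply. Let $\xi_\circ$ be its reduced state. Let $F_\circ(t,\xi)$ and $H_\circ(t,\xi)$ be $F$ and $H$ with $v_\circ$ inserted.

Let $\ell$ be the sinusoid with $\ell^{(\sigma)}(\tau)=\mathbf c\cos\tau$ for even $\kappa$, and $\ell^{(\sigma)}(\tau)=\mathbf e_i\cos\tau+\mathbf e_j\sin\tau$ for odd $\kappa$. For a small smooth amplitude $a$ that vanishes near $0$, apply
$$
v=v_\circ+d,\qquad d(t)=\mu^\kappa a(t)\,\ell(\omega t),\qquad\mu=\omega^{-1/2}. \tag{15}
$$
Then $d^{(k)}=\mu^{\kappa-2k}\big(a\,\ell^{(k)}+O(\mu^2)\big)$.

*Standard form.* For even $\kappa$, put $\zeta=\xi$. For odd $\kappa$, let $P(t,\zeta)=F_{v^{(s)}}(t,\zeta,v_\circ^{[\sigma]})$ and $q=d^{(\sigma)}$, and substitute $\xi=\zeta+Pq$. This gives
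$$
\big(I+(Pq)_\zeta\big)\dot\zeta=F\big(t,\xi,v^{[\sigma]},v_\circ^{(s)}\big)-P_tq+\big[F_{v^{(s)}}(t,\xi,v^{[\sigma]})-P\big]\dot q .
$$
The square bracket equals $\sum_lq_lX_\sigma^lF_{v^{(s)}}+O(\mu^2)$. It is divisible by $\mu$, which cancels the factor $\mu^{-1}$ in $\dot q$. In both cases we obtain
$$
\dot\zeta=g\big(t,\zeta,a^{[s]},\omega t,\mu\big).
$$
The function $g$ is smooth, also at $\mu=0$, and $2\pi$-periodic in the phase $\tau=\omega t$. It equals $F_\circ$ when $a^{[s]}=0$, and it is invariant under $(a^{[s]},\tau)\mapsto(-a^{[s]},\tau+\pi)$.

By (10), the mean of $g$ over $\tau$ at $\mu=0$ is
$$
\bar g_0(t,\zeta,a)=F_\circ+\sum_{k\ge1}c_k\,a^{2k}E_k\xi,\qquad c_k>0. \tag{16}
$$
For even $\kappa$, this is the averaged Taylor series of $F$ in the increment $a\mathbf c\cos\tau$ of $v^{(s)}$. For odd $\kappa$, the means of $q_i\dot q_j$ and $q_j\dot q_i$ are $\pm a^2/2$, so $c_1=1/2$.

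*Averaging to any order.* We use the classical scheme of [19]. Fix an integer $M>2\beta$. Given functions $U(t,\bar\zeta,a^{[N]},\tau,\mu)$ and $\bar g(t,\bar\zeta,a^{[N]},\mu)$, put
$$
\mathcal R=g\big(t,\bar\zeta+\mu^2U,a^{[s]},\tau,\mu\big)-\mu^2\Big(U_t+U_{\bar\zeta}\,\bar g+\sum_kU_{a^{(k)}}a^{(k+1)}\Big).
$$
Start from $U=0$. Repeatedly replace $\bar g$ by the mean of $\mathcal R$, and $U$ by the zero-mean primitive in $\tau$ of $\mathcal R$ minus its mean. The order $N$ increases as needed.

The pair $(U,\bar g)$ enters $\mathcal R$ only with a factor $\mu^2$, so each step gains such a factor. After finitely many steps,
$$
\bar g+U_\tau=\mathcal R+O(\mu^{2M}).
$$
The iteration preserves the invariance, so $\bar g$ is even in $a^{[N]}$. We have $\bar g=\bar g_0$ at $\mu=0$. At $a^{[N]}=0$ we have $\bar g=F_\circ$ and $U=0$. The $\theta$-components of $\bar g$ and $U$ vanish.

Let $\bar\zeta$ solve $\dot{\bar\zeta}=\bar g$ near $\xi_\circ$. Then $\bar\zeta+\mu^2U$ solves the equation for $\zeta$ up to $O(\mu^{2M})$. By Gronwall's inequality, the exact solution with $\zeta(0)=\bar\zeta(0)$ is within $O(\mu^{2M})$ of it. By Lemma 1(iii), this solution gives a trajectory of (1). Splitting its output into mean and oscillation, we get
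$$
y=\bar h\big(t,\bar\zeta,a^{[N]},\mu\big)+\Upsilon\big(t,\bar\zeta,a^{[N]},\omega t,\mu\big)+O(\omega^{-M}). \tag{17}
$$
Here $\Upsilon$ has zero mean in the phase, and $\bar h$ is even in $a^{[N]}$. If $\mu=0$ or $a^{[N]}=0$, then $\Upsilon=0$ and $\bar h=H_\circ$.

*Rescaling.* Put $a=\delta\alpha$ and $\bar\zeta=\xi_\circ+\delta^2e$. The functions $\bar g-\dot\xi_\circ$ and $\bar h-y_\circ$ are even in $\delta$ and vanish at $\delta=0$. Hence
$$
\dot e=\mathcal G\big(t,e,\alpha^{[N]},\delta,\mu\big),\qquad\bar h=y_\circ+\delta^2\,\mathcal H\big(t,e,\alpha^{[N]},\delta,\mu\big), \tag{18}
$$
with $\mathcal G$ and $\mathcal H$ smooth. At $\delta=\mu=0$,
$$
\mathcal G=F_\xi e+\alpha^2E,\qquad\mathcal H=H_\xi e,\qquad E:=c_1E_1\xi, \tag{19}
$$
with coefficients evaluated along the base.

We choose
$$
\delta=\lambda\,\omega^{-(\beta-\kappa/2)_+}
$$
with a small fixed $\lambda>0$. Then $\|d\|_\beta\le C\lambda$ and $\|d\|_0\le C\omega^{-\max(\beta,\kappa/2)}$. So the trajectories constructed below are admissible for small $\lambda$ and large $\omega$.

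### D. Proof of Theorem 2: lower bounds

Keeping $v=v_*$ and shifting $y(0)$ by a small multiple of $\epsilon$ gives $\Pi(\epsilon)\ge c\epsilon$. Shifting $\theta$ gives $\Delta(\epsilon)\ge c\epsilon$. This settles $\gamma=1$, so let $\gamma<1$.

*Prediction.* Fix $t_0\in(T_1,T)$. The analytic field $E_1$ is nonzero on a dense set. Perturb $x(t_0)$ and finitely many derivatives of $v$ at $t_0$ slightly, and solve (1) in both time directions. This gives a base trajectory with $E(t_0)\ne0$.

Let $\alpha$ be a bump function supported close to $t_0$, and let $e(0)=0$. At $\delta=\mu=0$, equation (19) shows that $e\ne0$ after the support of $\alpha$. There $e$ solves the linearized state equation and has zero $\theta$-component. Since $x=(y^{[n-1]},\theta)$, its output $H_\xi e$ is nonzero at some $t_1\in\mathcal J$ beyond that support. By (17) and (18),
$$
|y(t_1)-y_\circ(t_1)|\ge c\,\delta^2-C\omega^{-M}. \tag{20}
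$$
The two trajectories agree on $[0,T_1]$.

If $\beta>\kappa/2$, take $\epsilon=C\omega^{-\beta}$. Then (20) gives $\Pi(\epsilon)\ge c\,\epsilon^{2-\kappa/\beta}$. If $\beta\le\kappa/2$, then $\delta=\lambda$ while $\|d\|_0\to0$, so $\Pi(\epsilon)\ge c$. This completes (i) and (ii).

*Identification for $\beta>\kappa/2$.* Take the reference as the base, so that $F_\circ=f$ and $H_\circ$ is the first coordinate. Write $e=(e_0,\dots,e_{n-1},e_\theta)$. By nondegeneracy, the components of $E$ with index below $r$ vanish, and component $r$ has no zero on $\mathcal I$.

We first solve a linear problem. Prescribe a smooth function $e_0$, a constant $e_\theta$, and a smooth forcing $\varrho$ with zero $\theta$-component. Then
$$
\dot e=f_xe+bE+\varrho \tag{21}
$$
has a smooth solution $(e,b)$ on $\mathcal I$. Indeed, rows $0,\dots,r-1$ determine $e_1,\dots,e_r$. Row $r$ can be solved for $b$. The remaining rows are then a linear differential equation for $e_{r+1},\dots,e_{n-1}$.

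For the first trajectory, let $\alpha$ vanish near $0$ and equal one on $\mathcal I$, and solve (18) with $e(0)=0$. Let $\mathcal T(t,\delta,\mu)$ be the resulting value of $\mathcal H$.

For the second trajectory, we solve
$$
\dot{\tilde e}=\mathcal G\big(t,\tilde e,\tilde\alpha^{[N]},\delta,\mu\big),\qquad\mathcal H\big(t,\tilde e,\tilde\alpha^{[N]},\delta,\mu\big)=\mathcal T \tag{22}
$$
on $\mathcal I$ in formal series $\tilde e=\sum\delta^j\mu^ke^{jk}$ and $\tilde\alpha=\sum\delta^j\mu^k\alpha^{jk}$.

Take a solution $(\hat e,\hat b)$ of (21) with $\varrho=0$, $\hat e_0=0$ and $\hat e_\theta\ne0$. Scale it so that $|\hat b|\le1/2$. By (19), the terms of degree zero in (22) are matched by
$$
e^{00}=e|_{\delta=\mu=0}+\hat e,\qquad\alpha^{00}=\sqrt{1+\hat b}.
$$
For $j+k\ge1$, the coefficient of $\delta^j\mu^k$ in (22) is a problem (21) with $b=2\alpha^{00}\alpha^{jk}$. Its data involve only terms of lower degree. We solve it with $e^{jk}_\theta=0$.

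Since $\delta$ is a multiple of a positive power of $\mu$, a finite truncation satisfies (22) up to $O(\omega^{-M})$. Extend its coefficients $\alpha^{jk}$ smoothly to $[0,T]$, vanishing near $0$. Replace $\tilde e$ by the exact solution of (18) with the same value at $T_0$. This solution is bounded on $[0,T]$ for large $\omega$, because (19) is affine in $e$. On $\mathcal I$, the replacement changes $\tilde e$ by $O(\omega^{-M})$.

We now have two admissible triples with
$$
|\theta-\tilde\theta|=\delta^2|\hat e_\theta|,\qquad\|v-\tilde v\|_0\le C\omega^{-\beta}.
$$
It remains to bound $z=y-\tilde y$ on $\mathcal I$. We use two facts.

- By (17), $z=\Psi(t,\omega t)+O(\omega^{-M})$ on $\mathcal I$. Here $\Psi$ has zero mean in the phase, and each of its derivatives is bounded uniformly in $\omega$.
- By (9), $y^{(s)}=\mathsf Dy^{(s-1)}$ is a smooth function of $(t,\xi,v^{[s]})$, affine in $v^{(s)}$ for odd $\kappa$. Both trajectories satisfy $|\xi-x_*|\le C\delta\le C\omega^{s-\beta}$ and $|d^{[s]}|\le C\omega^{s-\beta}$. Hence $\|z^{(s)}\|_0\le C\omega^{s-\beta}$.

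Let $\mathcal M$ be the moving average over one period $2\pi/\omega$. We use forward averages for points in the left half of $\mathcal I$, and backward averages for the right half. In the forward case,
$$
\mathcal M\big[\Psi(\cdot,\omega\,\cdot)\big](t)=\frac1{2\pi}\int_0^{2\pi}\big[\Psi(t+\tau/\omega,\omega t+\tau)-\Psi(t,\omega t+\tau)\big]\,d\tau .
$$
This is $\omega^{-1}$ times a function of the same type as $\Psi(t,\omega t)$. The backward case is symmetric. Thus the first fact gives $\mathcal M^Mz=O(\omega^{-M})$. The second fact gives $(1-\mathcal M)^sz=O(\omega^{-\beta})$.

The polynomials $X^M$ and $(1-X)^s$ are coprime. So $1=P_1(\mathcal M)\mathcal M^M+P_2(\mathcal M)(1-\mathcal M)^s$ for fixed polynomials $P_1,P_2$. Hence $\|z\|_{\mathcal I}\le C\omega^{-\beta}$. With $\epsilon=C\omega^{-\beta}$, we obtain $\Delta(\epsilon)\ge c\,\epsilon^{2-\kappa/\beta}$.

*Identification for $\beta\le\kappa/2$.* Again use the reference as the base and the same cutoff $\alpha$. Let $\bar x$ solve $\dot{\bar x}=\bar g_0(t,\bar x,\lambda\alpha)$ with $\bar x(0)=x_*(0)$.

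By (16), the rows $i<r'$ of the averaged equation read $\dot x_i=x_{i+1}$. For small $\lambda$, nondegeneracy shows that row $r'$ has a nonzero derivative in $a$ along $(\bar x,\lambda)$ on $\mathcal I$.

For $\tilde\theta$ near $\theta_*$, keep $\tilde x_i=\bar x_i$ for $i\le r'$. Solve row $r'$ for $a$ by the implicit function theorem, and insert the result in the remaining rows. This gives a solution $(\tilde x,\tilde a)$ of the averaged equation on $\mathcal I$, with parameter $\tilde\theta$ and output $\bar x_0$. It tends to $(\bar x,\lambda)$ with all derivatives as $\tilde\theta\to\theta_*$.

Fix $\tilde\theta\ne\theta_*$ close enough to $\theta_*$. Extend $\tilde a$ to $[0,T]$, close to $\lambda\alpha$ and vanishing near $0$, and continue $\tilde x$ accordingly. Apply (15) with the amplitudes $\lambda\alpha$ and $\tilde a$, from the initial states $\bar x(0)$ and $\tilde x(0)$. By (17), both records converge uniformly on $\mathcal I$ to $(v_*,\bar x_0)$ as $\omega\to\infty$. Hence $\Delta(\epsilon)\ge|\tilde\theta-\theta_*|$ for every $\epsilon>0$. ∎

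### E. Proof of Corollary 3

Assume (i). Apply the construction of Lemma 1 to the constant reference $w_*=0$, $p_*=p_0\in\mathbb P$. By (2), the $u$-columns of $G_k$ depend only on $p$ and its derivatives. The $p$-columns are linear in $x$, $u$ and the derivatives of $u$.

The flow that defines $\xi$ moves $v^{[n-1]}$ along a segment, which stays in the domain by convexity. Along this segment, $x$ obeys a linear differential equation. So $\xi$ is globally defined, independent of $t$, linear in $(x,u^{[n-1]})$ and invertible in $x$. The identities $X_k^i\xi=0$ hold globally by analyticity. Thus (4) is a representation as in (ii), of dimension $nn_y$.

In this representation, write $y=\mathcal O_p\,\xi(0)+\mathcal T_pu$ with operators into $L^2$. Both operators depend continuously on $p$ in the supremum norm. For smooth $p$, the operator $\mathcal O_p$ is injective, since $w=0$ forces $x=0$ and hence $\xi=0$. If elements of $\mathfrak B$ converge in $L^2\times L^\infty$ to a smooth pair, their initial states therefore converge. The limit then lies in $\mathfrak B$, which proves (iii).

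Now let $\kappa\ge1$. Use the construction leading to (20) with $\beta=0$, and let $\omega\to\infty$. By (17), the trajectories $(v,y)\in\mathfrak B$ converge uniformly to a smooth pair $(v_\circ,\bar y)$. It satisfies $\bar y=y_\circ$ on $[0,T_1]$ and $\bar y(t_1)\ne y_\circ(t_1)$. By uniqueness for (1), this pair is not in $\mathfrak B$. So (iii) fails.

Suppose that (ii) holds nevertheless. Take an initial state that produces $(v_\circ,y_\circ)$, and apply $v$ instead. The resulting trajectory lies in $\mathfrak B$ and agrees with the base on $[0,T_1]$, so its output is $y$. Gronwall's inequality then gives $y\to y_\circ$, a contradiction. ∎

### F. Proof of Theorem 4

*Sufficiency.* Under (7), the model reads $y^{(n)}=\sum_i\frac{d^i}{dt^i}\Psi_i(y,v,\theta)$, with $\Psi_n$ independent of $y$. Put $\xi_1=y-\Psi_n$ and $\xi_{i+1}=\mathsf D\xi_i-\Psi_{n-i}$ for $1\le i<n$. Then $\mathsf D\xi_n=\Psi_0$.

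Together with $\theta$, this is a triangular change of state in which $\mathsf D\xi$ contains no derivative of $v$. Downward induction with (3) gives $X_k^i\xi=0$ for all $k\ge0$. So the $X_k^i$ are coordinate fields, and $\kappa=0$.

*Necessity.* Let $\kappa=0$. Fix an entry $\varphi$ of $\Lambda$ and a number $\rho\in\mathbb R$.

*Step 1: perturbing LTI models.* For every $K\in\mathbb R^{n_y\times n_u}$ and $\lambda\in\mathbb R$, the class contains the model
$$
\big(\tfrac d{dt}-\rho\big)^n(y-Ku)=\lambda\,\varphi\,\mathbf e_1 .
$$
Use the state $\hat x=(y-Ku)^{[n-1]}$, and let $\partial_k^i=\partial/\partial v_i^{(k)}$ at fixed $\hat x$. At $\lambda=0$ we have $X_k^i=\partial_k^i$. Write $\mathsf D_0$ for the total derivative at $\lambda=0$.

The first component $\chi$ of $(\mathsf D-\rho)^{n-1}(y-Ku)$ is linear in $\hat x$ and satisfies $\mathsf D\chi=\rho\chi+\lambda\varphi$. Expand $X_k^i\chi=\lambda g_k^i+O(\lambda^2)$, where $g_k^i=0$ for $k\ge n$. To first order in $\lambda$, (3) and commutativity give
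$$
g_{k-1}^i=\partial_k^i\varphi-(\mathsf D_0-\rho)g_k^i\quad(k\ge1),\qquad\partial_k^ig_l^j=\partial_l^jg_k^i\quad(k,l\ge0).
$$
By the Poincaré lemma, $g_k^i=\partial_k^iW$ for a function $W$. The first identity then shows that
$$
\varphi=(\mathsf D_0-\rho)W+\varphi_0(\hat x,v). \tag{23}
$$

*Step 2: lowering the order.* Let $z=(y,u,p)$, and let $\mathsf D_z$ be the total derivative with all derivatives of $z$ free. Suppose that
$$
\varphi=(\mathsf D_z-\rho)V+L,
$$
where $V$ has order below $n$, and $L$ has order $k$ with $1\le k\le n$ and does not contain $y^{(n)}$. In the LPV case, suppose also that $L$ is linear in $w$ and its derivatives. We start from $V=0$ and show that $k$ can be lowered.

Restrict this identity to the LTI model of Step 1. By (23),
$$
L=(\mathsf D_0-\rho)(W-V)+\varphi_0 .
$$
The left side involves only $\hat x$ and $v^{[k]}$. So $W-V$ involves only $\hat x$ and $v^{[k-1]}$. Hence $L$ is affine in $v^{(k)}$, with $\partial_k^iL=\partial_{k-1}^i(W-V)$.

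Varying a derivative of $v$ at fixed $\hat x$ moves the corresponding derivative of $z$ in the subspace $S_K=\{(Ku,u,p)\}$. Every value of $(y^{[n-1]},v^{[n]})$ occurs for every $K$. So the Hessian of $L$ in $z^{(k)}$ vanishes on every $S_K$. These subspaces have dense union, and therefore
$$
L=b(z^{[k-1]})\,z^{(k)}+\text{terms of lower order}.
$$

Likewise, the exterior derivative $\Omega$ of $b\,dz^{(k-1)}$ in the variable $z^{(k-1)}$ vanishes on every $S_K$. We claim that $\Omega=0$.

- If $n_u\ge2$, any two vectors with independent $u$-parts lie in a common $S_K$, and such pairs are dense.
- In the LPV case, $\Omega$ vanishes on pairs of $w$-directions by linearity. Each $w$-direction with $u\ne0$ lies in some $S_K$ together with all $p$-directions.

Thus $b=\partial V_1/\partial z^{(k-1)}$ for some $V_1(z^{[k-1]})$. We obtain $V_1$ by integrating along rays from the origin, or from $(0,0,p_0)$ if $k=1$. This preserves linearity in the LPV case. Now $L-(\mathsf D_z-\rho)V_1$ has order below $k$. By induction,
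$$
\varphi=(\mathsf D_z-\rho)V_\rho+L_\rho(z)\qquad\text{for every }\rho\in\mathbb R. \tag{24}
$$

*Step 3: eliminating $\rho$.* Consider the shifted Euler operator
$$
\mathcal E_\rho=\sum_k(\rho-\mathsf D_z)^k\frac{\partial}{\partial z^{(k)}} .
$$
A telescoping sum shows that $\mathcal E_\rho(\mathsf D_z-\rho)V=0$ for every $V$. In particular, $\mathcal E_\rho\mathsf D_z^i\psi=\rho^i\nabla\psi$ for $\psi=\psi(z)$.

By (24), $\mathcal E_\rho\varphi=\nabla L_\rho$. The left side is a polynomial in $\rho$ of degree at most $n$. Interpolation at $n+1$ values of $\rho$ gives functions $\psi_i(z)$ with $\mathcal E_\rho\varphi=\sum_{i\le n}\rho^i\nabla\psi_i$.

Hence $\tilde\varphi=\varphi-\sum_i\mathsf D_z^i\psi_i$ satisfies $\mathcal E_\rho\tilde\varphi=0$ for all $\rho$. If $\tilde\varphi$ depended on some $z^{(k)}$, with $k$ maximal, the coefficient of $\rho^k$ would be $\tilde\varphi_{z^{(k)}}\not\equiv0$. So $\tilde\varphi$ is constant, and we absorb it in $\psi_0$.

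Since $\varphi$ does not contain $y^{(n)}$, the function $\psi_n$ is independent of $y$. This proves (7). In the LPV case, taking the part of first order in $w$ at $w=0$ replaces each $\psi_i$ by $Q_i(p)w$. ∎
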